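# The Entropy Rate of Typical Genotypes under Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the information content of a large sample of genomes under the coalescent with recombination, the standard neutral model of linkage disequilibrium. With scaled mutation rate $\theta$ and recombination rate $\rho$ per locus, a sample of $m$ haploid genotypes has entropy rate $(\theta/2+\rho+o(1))\log^2 m$. Given a reference panel of $m$ genotypes, one further genotype has entropy rate $(\theta+2\rho+o(1))(\log m)/m$, which is the growth rate of its typical set. The results hold for the exact model, with no Markov approximation along the genome. A polynomial-time code attains both limits without knowing the parameters. In contrast, the cross entropy rate of the Li–Stephens copying model exceeds the true rate by a factor bounded away from one.

**Keywords:** typical genotypes, entropy rate, linkage disequilibrium, coalescent with recombination, data compression

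## 1 Introduction

> *The fundamental problem of communication is that of reproducing at one point either exactly or approximately a message selected at another point.*
> – C. E. Shannon

[Tal et al., 2017] proposed viewing a population as an information source whose typical sequences are its *typical genotypes*. Their asymptotic equipartition property (AEP) assumes independent loci and known allele frequencies. They identified two obstacles to going further. Loci are in linkage disequilibrium (LD), and a population is known only through a finite sample. For arbitrary patterns of LD they expected no AEP, and they left the joint entropies of linked loci uncomputed.

We address both obstacles for the LD that drift, mutation and recombination generate in a neutral population. In this setting an AEP follows readily from mixing. The real problem is to find the entropy rate, which counts the typical genotypes and limits every method of storing or predicting them. We find it to leading order in the sample size.

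### 1.1 The population model

We use the coalescent with recombination ([Hudson, 1983]; [Griffiths and Marjoram, 1997]) on $n$ biallelic loci, with fixed parameters $\alpha,\beta,\rho>0$. A *cell* $(i,x)$ is locus $x$ of genome $i$. Going backwards in time, the cells are partitioned into *lineages*, and initially each genome is one lineage. The following occur independently.

(a) Each pair of lineages merges at rate 1.

(b) Each lineage is *cut* at rate $\rho/2$ at every link $(y-1,y)$. The cut separates its cells at loci below $y$ from its other cells, and has no effect if either part is empty.

(c) Each lineage receives *marks* at rate $\kappa=(\alpha+\beta)/2$ at every locus. Each mark independently has type 1 with probability $\pi=\alpha/(\alpha+\beta)$, and type 0 otherwise.

The *line* of a cell is the succession of lineages containing it. The allele $X^i_x$ is the type of the first mark at locus $x$ on the line of $(i,x)$. The genotype of genome $i$ is $X^i=(X^i_1,\dots,X^i_n)$. Marks that change the allele occur at mean rate $2\kappa\pi(1-\pi)=\theta/2$, where

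$$\theta=\frac{2\alpha\beta}{\alpha+\beta}.$$

The population frequency at each locus has the distribution $B(\alpha,\beta)$. The limit $\rho\to\infty$ is thus the Beta model of [Tal et al., 2017], without the frequency cut-off. All logarithms are natural.

### 1.2 AEPs for linked genotypes

For fixed $m$, the columns $(X^1_x,\dots,X^m_x)$ form a stationary mixing process (Lemma A.3.1). We call $X^1,\dots,X^m$ the *panel* and write $X^0$ for a further genotype. Define

$$h_m=\lim_{n\to\infty}\frac1nH(X^1,\dots,X^m),\qquad \Delta_m=h_{m+1}-h_m=\lim_{n\to\infty}\frac1nH(X^0\mid X^1,\dots,X^m).$$

The Shannon–McMillan–Breiman theorem ([Cover and Thomas, 2006], Section 16.8), applied to $m$ and to $m+1$ genomes, gives almost surely

$$-\frac1n\log p(X^1,\dots,X^m)\to h_m,\qquad -\frac1n\log p(X^0\mid X^1,\dots,X^m)\to\Delta_m. \tag{1}$$

### 1.3 Typical genotypes relative to a panel

Call a genotype $z$ *typical for the panel* if $-\frac1n\log p(z\mid X^1,\dots,X^m)$ lies within $\varepsilon$ of $\Delta_m$. By Eq. (1), with probability tending to one, $X^0$ is typical and the number of typical genotypes lies between $\frac12e^{n(\Delta_m-\varepsilon)}$ and $e^{n(\Delta_m+\varepsilon)}$.

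## 2 Set perspective on linked genotypes

### 2.1 The size of the typical set

Under linkage equilibrium, $\Delta_m$ tends to a positive constant and $h_m$ grows linearly. Our main result shows that every finite recombination rate gives a different law.

**Theorem 1.** *As $m\to\infty$,*

$$h_m=\Big(\frac\theta2+\rho\Big)\log^2m+O(\log m\,\log\log m), \tag{2}$$

$$\Delta_m=(\theta+2\rho)\frac{\log m}{m}\left(1+O\Big(\frac{\log\log m}{\sqrt{\log m}}\Big)\right). \tag{3}$$

*The same estimates hold for $\frac1nH(X^1,\dots,X^m)$ and $\frac1nH(X^0\mid X^1,\dots,X^m)$, uniformly in $n\ge m\log m$.*

A recombination therefore contributes twice as much information as a mutation. Its contribution does not depend on $\theta$ to leading order, although recombination can be seen only through mutations.

### 2.2 The origin of the constant

At each locus, the line of a new genome joins the genealogy of the panel after a mean time $2/(m+1)$. Before then it mutates with probability about $\theta/m$ and is cut with probability about $\rho/m$. Locating either event costs $\log m$. A cut costs another $\log m$, to name the panel genome that is copied next.

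Three difficulties separate this count from a proof.

First, events in the ancestry of the *panel* also interrupt copying, at a comparable rate. Appendix B shows that they can be described almost for free.

Second, the genealogy is unobserved and is not Markov along the genome. A cut might be invisible in the data, or predictable from distant loci. Appendix C shows that a cut and its destination are unpredictable even given the entire ancestry to its left, while the data confine them to a short list.

Third, Eq. (3) conditions on the panel on both sides of a locus, and Eq. (2) is too imprecise to be differenced. We therefore prove both bounds conditionally on the population at a recent time. This removes all but $O(\log\log m)$ time scales, and differencing becomes possible.

### 2.3 A fully known population

By de Finetti's theorem, the genotypes are independent draws from a random distribution $\mu_n$ on $\{0,1\}^n$, which represents the population. Eq. (3) implies that the entropy rate given $\mu_n$ is zero. Equipartition persists on a smaller scale (Appendix A.5).

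**Proposition 1.** *There is a constant $C$ such that, for $n\ge2$ and $K\ge1$,*

$$\Pr\Big[\frac1{Kn}\le\mu_n(X^0)\le\frac{K\log n}{n}\Big]\ge1-\frac CK .$$

A known population thus has only $n^{1+o(1)}$ typical genotypes, as it does without recombination ([Ewens, 1972]).

## 3 A coding perspective

### 3.1 A universal code

The upper bound in Theorem 1 is constructive.

**Theorem 2.** *There is a prefix code for $X^0$ given $X^1,\dots,X^m$ that does not depend on $\alpha,\beta,\rho$ and is encoded and decoded in time polynomial in $m$ and $n$. Its expected length in nats is at most*

$$n\,\frac{(\theta+2\rho)\log m+O(\log\log m)}{m}+O(\log m).$$

Coding each genome given its predecessors attains Eq. (2).

### 3.2 The cross entropy rate of the copying model

The copying model of [Li and Stephens, 2003] underlies much of phasing, imputation and ancestry inference. In its basic form, a template is drawn uniformly from the panel and is redrawn with probability $r$ at each link. Each copied allele is flipped with probability $u$. Write $q(\cdot\mid X^1,\dots,X^m)$ for the resulting distribution.

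The usual parameters are of order $1/m$. Counting the random choices made with $r=\rho/m$ and $u=\theta/m$ suggests the constant in Eq. (3). Nevertheless, the model does not attain that rate on coalescent data.

**Theorem 3.** *There are $c>0$ and $m_0$, depending only on $\alpha,\beta,\rho$, such that for all $m\ge m_0$, $r\le m^{-1/2}$ and $u\le1/2$,*

$$\liminf_{n\to\infty}\frac1n\,\mathbb E\big[-\log q(X^0\mid X^1,\dots,X^m)\big]\ge(1+c)\,\Delta_m .$$

A new genotype often combines pieces of two close relatives in the panel while matching neither. Few such combinations are plausible, but the copying model gives each a polynomially small probability (Appendix D).

## 4 Discussion

### 4.1 Earlier work

The closest results on storage concern succinct tree sequences ([Kelleher et al., 2016]; [Kelleher et al., 2019]). They exploit the fact that the expected numbers of mutations and recombinations per locus are of order $\log m$ ([Watterson, 1975]; [Hudson and Kaplan, 1985]). At $O(\log m)$ bits per event, this suggests an upper bound of order $\log^2m$. The positional Burrows–Wheeler transform also compresses large panels well in practice ([Durbin, 2014]). We know of no earlier lower bound of this order, and no earlier determination of the constant.

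Counting events cannot by itself give a lower bound, since many recombinations escape detection and the exact genealogy is often not recoverable ([Hudson and Kaplan, 1985]; [Hayman et al., 2023]). Asymptotic sampling formulas are available in a different regime, with a fixed sample and large $\rho$ ([Jenkins and Song, 2010]; [Bhaskar and Song, 2012]). Haplotype entropy has also served as an empirical measure of LD ([Nothnagel et al., 2002]).

Several of our tools are borrowed. Revealing the ancestry along the genome is due to [Wiuf and Hein, 1999]. Mixing of the genealogies was proved by [Depperschmidt et al., 2015], and Lemma A.3.1 is an elementary version for alleles. See [Terhorst, 2026] for rates under Markov approximations. The moments of an external branch go back to [Fu and Li, 1993]. Parsing one sequence into pieces of others follows [Ziv and Merhav, 1993], and the template in our code follows [Li and Stephens, 2003].

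### 4.2 Scope

We assume neutrality, constant population size, homogeneous rates and error-free haploid data. The error terms decay slowly, with constants that depend on the parameters. Theorem 1 is therefore an asymptotic law, and should not be read as a numerical prediction for existing biobanks. We have not determined its second-order term or the best constant in Theorem 3.

## 5 Conclusion

Typical genotypes remain well defined under neutral LD, and their number depends strongly on the size of the reference panel. A sample of $m$ genomes contains asymptotically $(\theta/2+\rho)\log^2m$ nats per locus. No lossless representation can use fewer on average, and an explicit code needs no more.

## Appendix A

Throughout, $C,c,N_0$ are positive constants depending only on $\alpha,\beta,\rho$, and $\gamma=\theta/2+\rho$.

### A.1 Basic properties of the model

An *event* on a lineage is a cut or a mark. It is *located at $y$* if it is a mark at locus $y$ or a cut at the link $(y-1,y)$. A word on a nonempty interval is *novel* if it equals no panel genotype there. We also allow genomes other than 0 to enter the process at fixed times in $[0,1]$. Three properties follow directly from the rates.

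**(P1)** The restriction to a subset of cells obeys the same rules. The restriction to locus $x$ is Kingman's coalescent, called the *tree at $x$*.

**(P2)** Given a restricted partition process, the events that cannot alter it are still Poisson on its lineages. In particular, given the tree at $x$, the events on it have rate $\kappa+\rho/2$ per location. Let $U_y$ be the first time that $(0,y-1)$ and $(0,y)$ are separated. Then $U_y$ is exponential with rate $\rho/2$. It is independent of the ancestry and alleles at loci $\ge y$, and separately of those at loci $<y$.

**(P3)** Let $W$ be an interval containing $x$, and consider the path joining two genomes in the tree at $x$. If it carries no cut at a link inside $W$, the two genomes merge at the same time at all loci of $W$. They then agree at each locus of $W$ at which the path carries no mark.

### A.2 Merger times

**Lemma A.2.1.** *In the tree of genomes $0,1,\dots,k$, all entering at time zero, let $T_k$ and $T_k'$ be the times of the first and second mergers on the line of 0. A time is infinite if that merger does not occur. For $k\ge2$,*

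$$\mathbb ET_k=\frac2{k+1},\qquad \mathbb ET_k^2\le\frac{C\log k}{k^2},\qquad \mathbb E(T_k'\wedge2)^2\le\frac{C\log^2k}{k^2}.$$

*Proof.* Let $A(t)$ be the number of lineages. The merger that leaves $b-1$ lineages involves the line of 0 with probability $2/b$, independently over $b$ and of $A$. The probability of no involvement down to $a$ lineages is therefore $p_a=a(a-1)/(k(k+1))$. Since $\frac d{dt}\mathbb EA=-\frac12\mathbb E[A(A-1)]$,

$$\int_u^\infty\Pr[T_k>t]\,dt=\frac{2(\mathbb EA(u)-1)}{k(k+1)}.$$

Taking $u=0$ gives the mean. Integrating over $u$ gives $\mathbb ET_k^2=\frac8{k(k+1)}\sum_{a=2}^{k+1}\frac1a$.

For $a\ge2$, the probability of at most one involvement is

$$p_a\Big(1+\sum_{b=a+1}^{k+1}\frac2{b-2}\Big)\le(3+2\log k)\,p_a.$$

For $a=1$ it is at most its value for $a=2$. Hence $\Pr[T'_k>t]\le(3+2\log k)(\Pr[T_k>t]+2/k^2)$, which gives the last bound. □

### A.3 Mixing and chance matches

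**Lemma A.3.1.** *Let $\mathcal U,\mathcal V$ be finite sets of cells, with every locus of $\mathcal V$ at least $d\ge1$ to the right of every locus of $\mathcal U$. The joint law of their alleles is within $C'/d$ in total variation of the product of the two marginals. Here $C'$ depends only on the parameters and on $|\mathcal U|,|\mathcal V|$.*

*Proof.* Restrict to $\mathcal U\cup\mathcal V$, and call a lineage *mixed* if it meets both sets. No cut splits both parts of a mixed lineage. The two restricted processes therefore jump together only when two mixed lineages merge.

Replace each such merger by two transitions of rate 1. One merges only the $\mathcal U$-parts and the other only the $\mathcal V$-parts, with the remaining parts becoming separate lineages. In the modified chain the two restrictions are independent and have their original laws.

Couple the two chains until one of these special transitions occurs. This has rate at most $C'$ while a mixed lineage exists, and rate zero otherwise. Only the time until all alleles are determined matters. Given the partition process, it exceeds $t$ with probability at most $C'e^{-\kappa t}$. The distance is thus at most

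$$C'\int_0^\infty e^{-\kappa t}\Pr[\text{a mixed lineage exists at time }t]\,dt .$$

A cell of $\mathcal U$ and a cell of $\mathcal V$ separate at rate at least $\rho d/2$ and rejoin at rate 1. If both are present from time $t_0$, they are together at time $t\ge t_0$ with probability at most $e^{-\rho d(t-t_0)/2}+2/(\rho d)$. Summing over pairs completes the proof. □

**Corollary A.3.2.** *Two distinct genomes agree on a given interval of $\ell\ge2$ loci with probability at most $C(\log\ell)/\ell$.*

*Proof.* At each locus their alleles come from different marks with probability at least $\kappa/(1+\kappa)$. The number of disagreements thus has mean at least $c\ell$. Its variance is at most $C\ell\log\ell$ by the lemma. Apply Chebyshev's inequality. □

### A.4 Conditioning on an ancestral population

Let $s\ge0$ be an integer and $\tau=1/s$. For $s\ge1$ we can generate the genotypes as follows. Run the process until time $\tau$, and let $\nu$ be an independent copy of $\mu_n$. Give each lineage at time $\tau$ an independent *ancestral word* drawn from $\nu$. A cell whose allele is still undetermined takes it from that word.

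By the Markov property and (P1), this preserves the joint law of the genotypes and the history up to $\tau$. Further independent draws from $\nu$ have the same joint law with these as genomes entering at time $\tau$. For $s=0$ we have $\tau=\infty$, use the original construction, and let $\nu$ be trivial. Put

$$D^s_k(n)=H(X^0\mid X^1,\dots,X^k,\nu).$$

Then $D^s_k(n)\le D^0_k(n)$, and $D_k^s(n)$ is nonincreasing in $k$ by exchangeability.

For $k\ge0$, with $T_0=\infty$, we use the notation

$$N=N_k=\max(k,s),\quad L=\log N,\quad t_k=\mathbb E(T_k\wedge\tau),\quad t_*=\frac{L^2}N,\quad w=\Big\lfloor \frac N{L^3}\Big\rfloor .$$

For $N\ge N_0$, Lemma A.2.1 shows that $V=T_k\wedge\tau$ satisfies

$$\mathbb EV\le\frac CN,\qquad \mathbb EV^2\le\frac{CL}{N^2},\qquad \mathbb E[V;V>t_*]\le\frac{\mathbb EV^2}{t_*}\le\frac C{NL}. \tag{A.1}$$

### A.5 Proof of Proposition 1

By Corollary A.3.2, $\mathbb E\mu_n(X^0)=\Pr[X^0=X^1]\le C(\log n)/n$. Markov's inequality gives the upper estimate.

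For the lower estimate, take a panel of $M=\lfloor Kn\rfloor$ genomes. By (P2), (P3) and Lemma A.2.1, $X^0$ is novel on $[1,n]$ with probability at most $Cn/M$. Given $\mu_n(X^0)<1/(Kn)$, it is novel with probability at least $(1-1/M)^M\ge1/4$. □

## Appendix B

### B.1 The upper bound

**Proposition B.1.1.** *If $N\ge N_0$, then for every $n$,*

$$D^s_k(n)\le n\Big(\gamma\,t_kL+\frac{C\log L}N\Big)+CL .$$

The proof occupies the rest of this appendix.

If $s\ge1$, enlarge the panel by $M=\lceil NL\rceil$ independent draws from $\nu$, regarded as genomes entering at time $\tau$. Given $\nu$, they are independent of the other genomes. Hence $D_k^s(n)$ is at most the entropy of $X^0$ given the enlarged panel alone. In all cases the panel has at most $3NL$ members.

Let $T(x)$ and $T'(x)$ be the first two merger times on the line of 0 in the tree at $x$. Let $J(x)$ and $J'(x)$ be the least panel indices in the lineages that it meets at those times.

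For $s\ge1$, the time $T(x)$ is at most $T_k\wedge\tau$ plus the time after $\tau$ needed to merge with an added genome. The latter has the law of $T_M$. The same reasoning applies to second mergers. By Lemma A.2.1, $T(x)$ satisfies (A.1) for every $s$, and

$$\mathbb ET(x)\le t_k+\frac2{NL},\qquad \mathbb E(T'(x)\wedge2)^2\le\frac{CL^2}{N^2}. \tag{B.1}$$

Call the path from 0 to $J(x)$ in the tree at $x$ the *short path at $x$*. For an interval $W\ni x$, (P2) and (P3) give

$$\Pr[X^0\ne X^{J(x)}\text{ on }W]\le C|W|/N. \tag{B.2}$$

**Lemma B.1.2.** *Let $x<x'$. If neither of the short paths at $x$ and $x'$ carries a cut located in $(x,x']$, then $J(x)=J(x')$. Consequently $\Pr[J(x)\ne J(x')]\le C(x'-x)/N$.*

*Proof.* By (P3), genomes 0 and $J(x)$ merge at locus $x'$ at time $T(x)$, so $T(x')\le T(x)$. By symmetry the two times are equal. Each of $J(x),J(x')$ therefore belongs to the first lineage met at both loci, and minimality makes them equal. □

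### B.2 The structure of a window

Put $\epsilon=w/N$, which is of order $L^{-3}$, and $v=\lfloor w/L\rfloor$. Consider a window $I=(x_0,x_1]$ of $w$ loci with $x_0\ge w$, and let $I^+=(x_0-v,x_1]$.

When $T'(x)\le2$, let $\Gamma_x$ be the subtree at $x$ spanned by $0$, $J(x)$ and $J'(x)$. Its length is at most $3T'(x)$. For $x,y\in I^+$, say that the exception $\mathcal E_{x,y}$ occurs if one of the following holds.

(i) $T'(x)>2$.

(ii) $T'(x)\le2$, and $\Gamma_x$ carries an event located at $y$ and another event located in $I^+$.

(iii) $U_y<T(x)$, and $X^0$ is novel on $I^+\cap(-\infty,y)$ or on $I^+\cap[y,\infty)$.

By (B.1), the first two have total probability at most $CwL^2/N^2$. By (P2), $U_y$ is independent of $T(x)$, and also of each of the two novelty conditions taken separately. Using (B.2), the third has probability at most

$$\Pr[t_*<U_y<T(x)]+C\epsilon\Pr[U_y\le t_*]\le C\,\mathbb E[T(x);T(x)>t_*]+C\epsilon t_* .$$

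Therefore

$$\Pr[\mathcal E_{x,y}]\le\frac C{NL}. \tag{B.3}$$

Suppose that $T'(x)\le2$ and that $\Gamma_x$ carries at most one event located in $I^+$. By (P3) there are four cases.

(a) The short path carries no such event. Then $X^0=X^{J(x)}$ on $I^+$.

(b) The event is on the line of $J(x)$ before $T(x)$. Then $X^0=X^{J'(x)}$ on $I^+$.

(c) The event is a mark at $y$ on the line of 0 before $T(x)$. Then $X^0=X^{J(x)}$ on $I^+\setminus\{y\}$.

(d) The event is a cut located at $y$ on the line of 0 before $T(x)$. Then $U_y<T(x)$, and $X^0=X^{J(x)}$ on the side of the cut containing $x$. Unless $\mathcal E_{x,y}$ occurs, $X^0$ also equals a panel genotype on the other side.

A *phrase* is an interval on which $X^0$ agrees with a panel genotype, except possibly at its first locus. Let $K$ be the least number of phrases partitioning $I$.

**Lemma B.2.1.** *We have $\mathbb EK\le C$ and*

$$K\le2+\sum_{y\in I}\big(\mathbf 1_{\mathcal E_{y-1,y}}+\mathbf 1_{\mathcal E_{y,y}}\big).$$

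*Proof.* Call $y\in I$ a *break* if $J(y)\ne J(y-1)$ or $X^0_y\ne X^{J(y)}_y$. Starting a phrase at every break shows that $K$ is at most one more than the number of breaks. The bound on $\mathbb EK$ follows from (B.2) and Lemma B.1.2.

At a break $y$, the short path at some $x\in\{y-1,y\}$ carries an event located at $y$. If $\mathcal E_{x,y}$ fails, one of the cases (b)–(d) applies and gives $K\le2$. So when $K\ge3$, every break contributes to the displayed sum. □

### B.3 The code

Let $\Lambda(x)$ be the set of panel genomes agreeing with $X^0$ on $(x-v,x]$. By Corollary A.3.2, $\mathbb E|\Lambda(x)|\le CL^6$.

Suppose the decoder knows the panel, the genotype $X^0$ up to $x_0$, and the template $j=J(x_0)$. We describe $X^0$ on $I$ by one of five instructions:

1. Copy $j$.
2. Copy a specified member of $\Lambda(x_0)$.
3. Copy $j$ and flip one specified locus.
4. Copy $j$, and switch at a specified locus to a specified panel genome.
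5. Follow a list of $K$ phrases, each given by its endpoint, its genome and a flip bit.

If some $\mathcal E_{x_0,y}$ with $y\in I^+$ occurs, use instruction 5. Otherwise one of (a)–(d) holds with $x=x_0$. Use instruction 1 if it is correct. If it is not, use instruction 2, 3 or 4 in case (b), (c) or (d) respectively.

In case (c), the alleles $X^0_y$ and $X^j_y$ are the types of two different marks, so they differ with probability $2\pi(1-\pi)$. Together with (B.2), (B.3) and Lemma B.2.1, this gives

$$\Pr[\text{not }1]\le C\epsilon,\qquad \Pr[3]\le\frac\theta2\,w\,\mathbb ET(x_0),\qquad \Pr[4]\le\frac\rho2\,w\,\mathbb ET(x_0),\qquad \mathbb E[K;5]\le\frac{C\epsilon}L .$$

A second instruction gives the next template $J(x_1)$. It states that the template is unchanged, or else names it within $\Lambda(x_1)$, or failing that names it within the panel. The last two options together have probability at most $C\epsilon$, by Lemma B.1.2. The last has probability at most $C\epsilon/L$, by (B.2).

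In both instructions, give every option except the first the weight $\epsilon$, and give the first the remaining weight. Give uniform weights to the choices within an option. The cost of a description is minus the logarithm of the product of its weights. The expected costs per window are as follows.

- Selecting the options costs $O(\epsilon\log L)$.
- Naming a member of a list $\Lambda$, which is done with some probability $p\le C\epsilon$, costs at most $p\log(\mathbb E|\Lambda|/p)=O(\epsilon\log L)$ by Jensen's inequality.
- Phrases and templates named within the whole panel cost $O(L)$ each, and $O(\epsilon)$ in total.
- Instructions 3 and 4 cost at most $L$ and $2L+O(\log L)$ per use.

By (B.1), the expected cost of a window is at most

$$\gamma\,w\,t_kL+C\epsilon\log L .$$

Describe the first window and any final incomplete window by instruction 5, and name the first template directly. This has expected cost $O(L)$.

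For each panel the weights of all descriptions sum to at most one, and a description determines $X^0$. The expected total cost therefore bounds the conditional entropy. This proves Proposition B.1.1. □

*Proof of Theorem 2.* Take $s=0$ and $k=m$, so that $t_k=2/(m+1)$ and no genomes are added. The weights are rational and do not involve the parameters. Dynamic programming over windows and templates finds a cheapest description of $X^0$ in polynomial time. It costs no more than the description chosen above with knowledge of the genealogy. Arithmetic coding adds $O(1)$ to its length. □

## Appendix C

### C.1 The lower bound

**Proposition C.1.1.** *For all $m$ and $s$,*

$$\liminf_{n\to\infty}\frac1nH(X^1,\dots,X^m\mid\nu)\ge\sum_{k<m,\ N_k\ge N_0}\Big(\gamma\,t_k\log N_k-\frac{C\log\log N_k}{N_k}\Big).$$

The proof occupies Sections C.1–C.4. Write $\mathbf X=(X^1,\dots,X^m)$ and use the construction of Section A.4.

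Order the cells by locus, and within a locus by genome. Starting from $\nu$, reveal the cells one at a time. Revealing a cell means revealing its place in the partition of the cells seen so far, up to time $\tau$, together with the marks at its own locus on its line and its ancestral word.

Each step decreases the conditional entropy of $\mathbf X$ by a nonnegative amount, and the decreases sum to $H(\mathbf X\mid\nu)$.

Fix the cell $(k+1,x)$, with $N=N_k\ge N_0$ and $2\le x\le n-w$. Rename genome $k+1$ as 0, and let $\mathcal F$ be the information revealed before this cell. It suffices to find a discrete variable $\xi$, determined once the cell is revealed, such that

$$I(\mathbf X;\xi\mid\mathcal F)\ge\gamma\,t_kL-\frac{C\log L}N. \tag{C.1}$$

**The line of the new cell.** At any time the cell $(0,x)$ is either attached to a lineage of earlier cells or *free*. Given $\mathcal F$, it moves as follows.

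- It starts attached to the lineage of $(0,x-1)$.
- When attached, it follows its lineage through mergers, and follows the right-hand part when that lineage splits.
- It is released from a lineage with rightmost locus $y$ at rate $\rho(x-y)/2$.
- When free, it attaches to each lineage at rate 1.

Indeed, the earlier cells evolve at rates that do not depend on the new cell, and each of their transitions determines its new position. All other transitions move the new cell alone. If the cell is free at time $\tau$, its ancestral word is a fresh draw from $\nu$.

**The variable $\xi$.** Let $T$ be the first time that $(0,x)$ shares a lineage with one of $(1,x),\dots,(k,x)$, truncated at $\tau$. Define $S$ in the same way with $(0,x-1)$ in place of $(0,x)$, keeping the same $k$ cells at locus $x$. By (P1), both have the law of $T_k\wedge\tau$. The time $S$ is $\mathcal F$-measurable.

The cells $(0,x-1)$ and $(0,x)$ travel together until $U=U_x$. Hence

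$$\mathcal R:=\{U<S\}=\{U<T\},$$

and $S=T$ outside $\mathcal R$. Put $\mathcal R^*=\mathcal R\cap\{T\le t_*\}$.

If $T<\tau$, let $J$ be the least index met at time $T$, and put $Y=X^J$. Otherwise let $Y$ be the ancestral word of $(0,x)$. Define $Z$ in the same way from $(0,x-1)$ and $S$. Then $Z$ is determined by $\mathbf X$ and $\mathcal F$, and $Z=Y$ outside $\mathcal R$. As in (B.2),

$$\Pr[X^0\ne Y\text{ on }[x,x+\ell)]\le C\ell/N. \tag{C.2}$$

Let $b$ be the allele at locus $x$ of the ancestor reached by $(0,x-1)$ at time $S$. It is read from the line of an earlier cell at locus $x$, or from an ancestral word, so it is $\mathcal F$-measurable. Given the partition process, it equals 1 with probability $\pi$. Define

$$\xi=\begin{cases}\mathrm{mut}&\text{if }\mathcal R\text{ fails and }X^0_x\ne b,\\ J&\text{on }\mathcal R^*\cap\{T<\tau\},\\ Y\text{ restricted to }[x,x+w)&\text{on }\mathcal R^*\cap\{T=\tau\},\\ \varnothing&\text{otherwise.}\end{cases}$$

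Let $p(\cdot)$ be the law of $\xi$ given $\mathcal F$. With $\pi_1=\pi$ and $\pi_0=1-\pi$,

$$\Pr[\mathcal R\mid\mathcal F]=1-e^{-\rho S/2},\qquad p(\mathrm{mut})=e^{-\rho S/2}(1-e^{-\kappa S})\,\pi_{1-b}.$$

Since $U$ and $T$ are independent, (A.1) gives $\Pr[\mathcal R\setminus\mathcal R^*]\le C/(NL)$. Expanding the exponentials and using (A.1) again,

$$\Pr[\xi=\mathrm{mut}]=\frac\theta2t_k+O\Big(\frac1{NL}\Big),\qquad \Pr[\mathcal R^*]=\frac\rho2t_k+O\Big(\frac1{NL}\Big). \tag{C.3}$$

### C.2 The earlier ancestry does not predict $\xi$

**Lemma C.2.1.** *We have*

$$\Pr[\xi=\mathrm{mut},\ p(\xi)>\kappa t_*]+\Pr[\mathcal R^*,\ p(\xi)>L^9/N^2]\le\frac C{NL}.$$

*Proof.* Since $p(\mathrm{mut})\le\kappa S$, the first term is at most $\kappa\,\mathbb E[S;S>t_*]$, and (A.1) applies.

For the second term, take two copies of the new cell that are conditionally independent given $\mathcal F$. Then $\mathbb E[p(\xi);\mathcal R^*]$ is the probability that $\mathcal R^*$ occurs for both copies with the same value of $\xi$.

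Together with the earlier cells, the copies form a Markov chain in time. Each copy has its first release at rate at most $\rho/2$. Both are therefore released before $t_*$ with probability at most $(\rho t_*/2)^2$.

At the later of these two releases, the copies are not attached to a common lineage. From any such state they become attached to a common lineage at rate at most 1, since either their two lineages must merge or a free copy must attach to the lineage of the other. By the strong Markov property, this happens by time $t_*$ with conditional probability at most $t_*$.

If it does not happen, the copies cannot have the same index $J$ on $\mathcal R^*$. Their values of $\xi$ can then agree only if two distinct draws from $\nu$ agree on $w$ loci. As $\nu$ is independent of the chain, Corollary A.3.2 applies. Hence

$$\mathbb E[p(\xi);\mathcal R^*]\le Ct_*^2\Big(t_*+\frac{\log w}w\Big)\le\frac{CL^8}{N^3}.$$

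Markov's inequality completes the proof. □

### C.3 The data nearly determine $\xi$

**Lemma C.3.1.** *There is a set $\Lambda^*$, determined by $\mathbf X$ and $\mathcal F$, such that*

$$\mathbb E|\Lambda^*|\le\frac{CL^{13}}N,\qquad \Pr[\xi\ne\varnothing,\ \xi\notin\Lambda^*]\le\frac C{NL}.$$

*Proof.* Let $g=\lfloor L^6\rfloor$, and let $\Phi$ be the condition that $X^0\ne Z$ on $[x,x+g)$. Let $\Lambda$ consist of the word $X^0$ on $[x,x+w)$ and of all indices $1\le a\le k$ such that $X^a$ agrees with this word.

Put $\mathrm{mut}$ in $\Lambda^*$ if $X^0_x\ne b$. Put all of $\Lambda$ in $\Lambda^*$ if $\Phi$ holds and $|\Lambda|\le L^7$.

We have $\Pr[X^0_x\ne b]\le\Pr[\mathcal R]+\Pr[\xi=\mathrm{mut}]\le C/N$. By (C.2), $\Pr[\Phi]\le\Pr[\mathcal R]+Cg/N\le Cg/N$. This proves the size bound.

If $\xi=\mathrm{mut}$, then $\xi\in\Lambda^*$. On $\mathcal R^*$, the value $\xi$ can be missed in three ways: $X^0\ne Y$ on $[x,x+w)$, or $|\Lambda|>L^7$, or $\Phi$ fails.

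The first two conditions have probability $O(L^{-3})$, by (C.2) and the bound $\mathbb E|\Lambda|\le CL^4$ from Corollary A.3.2. They concern only loci $\ge x$, so they are independent of $U$. Since $U\le t_*$ on $\mathcal R^*$, they contribute at most $Ct_*L^{-3}=C/(NL)$.

It remains to bound $\Pr[\mathcal R\setminus\Phi]$. By (A.1), the part with $S>t_*$ contributes at most $C/(NL)$. There are two other cases.

*Case 1: $S\le t_*$ and $S<\tau$.* Here $Z=X^a$ for some $a\le k$. Fix $a$, and restrict the process to the cells of genome 0 in $[x-1,x+g)$ and those of genome $a$ in $[x,x+g)$. Count as transitions all mergers and all events located in $[x,x+g)$.

By time $t_*$, the cut $U$ must occur and be followed by a merger of the lines of $(0,x-1)$ and $(a,x)$. Until the third transition there are at most four lineages, so the total rate is at most $Cg$. Three transitions by time $t_*$ thus have probability at most $(Cgt_*)^3$.

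Otherwise the cut and the merger are the first two transitions, which has probability at most $\rho t_*^2/2$. After them, the cells of 0 and of $a$ in $[x,x+g)$ lie in two separate lineages and have met no marks. By the strong Markov property and Corollary A.3.2, they agree with probability at most $C(\log g)/g$. Summing over $a$, this case contributes at most

$$CN\Big((gt_*)^3+t_*^2\,\frac{\log g}g\Big)\le\frac C{NL}.$$

*Case 2: $S=\tau\le t_*$.* Restrict to the cells of genome 0 in $[x-1,x+g)$. Two transitions by time $t_*$ have probability at most $(Cgt_*)^2$. If the cut $U$ is the only transition before $\tau$, then on $[x,x+g)$ the words $X^0$ and $Z$ are distinct draws from $\nu$. This case contributes at most

$$(Cgt_*)^2+Ct_*\frac{\log g}g\le\frac C{NL}.\qquad\square$$

### C.4 From lists to mutual information

Given $\mathcal F$, let $\xi'$ be drawn from $p$ independently of $\mathbf X$. The variational inequality for relative entropy, together with $\log z\le z-1$, gives

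$$I(\mathbf X;\xi\mid\mathcal F)\ge\mathbb E\varphi(\xi)-\mathbb E\big[e^{\varphi(\xi')}-1\big]$$

for any nonnegative function $\varphi$ determined by $\mathbf X$ and $\mathcal F$. On the support of $p$, take

$$\varphi(z)=\log\Big(1+\frac{\mathbf 1\{z\in\Lambda^*\}}{L^{13}\,p(z)}\Big).$$

The subtracted term is at most $L^{-13}\,\mathbb E|\Lambda^*|\le C/N$.

By Lemmas C.2.1 and C.3.1, outside a set of probability $C/(NL)$ we have $\varphi(\xi)\ge L-C\log L$ when $\xi=\mathrm{mut}$, and $\varphi(\xi)\ge2L-C\log L$ on $\mathcal R^*$. Eq. (C.3) now yields

$$\mathbb E\varphi(\xi)\ge\frac\theta2t_kL+\rho\,t_kL-\frac{C\log L}N .$$

This proves (C.1). Summing over the cells proves Proposition C.1.1. □

### C.5 Proof of Theorem 1

First take $s=0$, so that $N_k=k$ and $t_k=2/(k+1)$. The terms with $k<N_0$ contribute $O(1)$ to $h_m$. Propositions B.1.1 and C.1.1 give

$$h_m=\sum_{N_0\le k<m}\Big(\frac{2\gamma\log k}{k+1}+O\Big(\frac{\log\log k}k\Big)\Big)+O(1),$$

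which is Eq. (2). Proposition B.1.1 also gives the upper bound in Eq. (3).

For the lower bound in Eq. (3), take

$$s=\Big\lfloor\frac m{\log^2m}\Big\rfloor,\qquad \eta=\frac{\log\log m}{\sqrt{\log m}},\qquad m'=m+\lceil\eta m\rceil .$$

By monotonicity and the chain rule,

$$(m'-m)D^0_m(n)\ge\sum_{k=m}^{m'-1}D^s_k(n)=H(X^1,\dots,X^{m'}\mid\nu)-\sum_{k=0}^{m-1}D^s_k(n).$$

Divide by $n$ and let $n\to\infty$. Apply Proposition C.1.1 to the first term on the right and Proposition B.1.1 to the others. The main terms with $k<m$ cancel exactly. Since $\sum_{k<m'}1/N_k\le2+\log(m'/s)=O(\log\log m)$, we obtain

$$(m'-m)\Delta_m\ge\gamma\sum_{k=m}^{m'-1}t_k\log k-C(\log\log m)^2 .$$

For $m\le k<m'$, Lemma A.2.1 gives $t_k\ge\mathbb ET_k-s\,\mathbb ET_k^2\ge\frac2m(1-C\eta)$. Therefore

$$\Delta_m\ge\frac{2\gamma\log m}m(1-C\eta)-\frac{C(\log\log m)^2}{\eta m}=\frac{2\gamma\log m}m\big(1-O(\eta)\big).$$

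Finally, both entropies in the theorem are subadditive in $n$, so they are at least $nh_m$ and $n\Delta_m$. The boundary terms from Proposition B.1.1 are $O(m\log m)$ and $O(\log m)$ respectively. They are absorbed in the stated errors when $n\ge m\log m$. □

## Appendix D

We prove Theorem 3. Let $I_0,I_1,I_2$ be consecutive intervals of $m$ loci, and put $I=I_1\cup I_2$. Let $\Lambda$ be the set of panel genomes agreeing with $X^0$ on $I_0$. By Corollary A.3.2, $\mathbb E|\Lambda|\le C\log m$.

Let $\mathcal W$ be the set of novel words on $I$ that agree with a member of $\Lambda$ on $I_1$ and with a member of $\Lambda$ on $I_2$. If $|\Lambda|>\log^2m$, take $\mathcal W$ to be empty instead. Then $|\mathcal W|\le\log^4m$, and $\mathcal W$ is determined by the panel and by $X^0$ before $I$.

### D.1 The coalescent often produces a word of $\mathcal W$

Restrict the process to $I_0\cup I$. For panel indices $a<b$, let $G_{ab}$ be the following history during $[0,1/m]$.

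(i) The lineages of $0,a,b$ undergo exactly five transitions, counting mergers among them and events located in $I_0\cup I$. In order, these are a mark in $I_2$ on $a$, a mark in $I_1$ on $b$, the merger of 0 with $a$, the merger with $b$, and a mark in $I$ on the common lineage.

(ii) None of these lineages merges with a lineage of the other genomes.

For the three genomes alone, (i) has probability at least $c\,m^3\cdot m^{-5}$. Indeed, three of the prescribed transitions have rate of order $m$, two have rate 1, and the total rate is $O(m)$.

Imposing (ii) multiplies this probability by at least $\mathbb E\exp(-3\int_0^{1/m}A(t)\,dt)$, where $A(t)$ counts the lineages in an independent process of the other $m-2$ genomes. Each link of each genome has been broken by time $t$ with probability at most $\rho t/2$. Hence $\mathbb EA(t)\le m(1+3\rho/2)$ for $t\le1/m$. By Jensen's inequality, $\Pr[G_{ab}]\ge c/m^2$.

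On $G_{ab}$, the lineage of 0 at time $1/m$ consists exactly of $0,a,b$. These histories are therefore disjoint, and their union has probability at least $c$.

Condition on $G_{ab}$, and let $Y$ be the word carried by the common ancestor at time $1/m$. The locations and types of the three marks are independent of $Y$ and of the other genotypes. The third mark is uniform on the $2m$ loci of $I$.

Exclude the locations of the first two marks, and every locus at which flipping $Y$ would produce one of the other genotypes on $I$. At most $m$ loci are excluded. So with probability at least $\frac12\min(\pi,1-\pi)^3$, the third mark avoids them and all three marks differ from $Y$.

In that case $X^0$ differs from $X^a$ at exactly one locus, in $I_2$, and from $X^b$ at exactly one locus, in $I_1$. It also differs on $I$ from every other panel genotype. Since $\Pr[|\Lambda|>\log^2m]\le C/\log m$, for large $m$ we have

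$$\Pr[X^0|_I\in\mathcal W]\ge c. \tag{D.1}$$

### D.2 The copying model rarely does

Keep the panel and $X^0$ before $I$, and generate the word on $I$ from the conditional law under $q$. Redraws and flips in $I$ are independent of the past. Fix a novel word and put $\ell=\lfloor m^{1/4}\rfloor$.

If there is no redraw in $I$, then for each template the word requires one specific nonempty pattern of flips. This has probability at most $u(1-u)^{2m-1}\le1/(2m)$.

With probability at most $2r\ell$, the first redraw lies in the last $\ell$ loci or is followed by another within $\ell$ loci.

In the remaining case, let the first redraw be at $y$. Given the flips, the new template must carry a prescribed word on $[y,y+\ell)$. This has probability at most $f(y)$, the largest panel frequency of a word on that interval.

Every novel word therefore has probability at most

$$q^*=\frac1{2m}+2r\ell+\sum_y\Pr[\text{the first redraw is at }y]\,f(y).$$

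Corollary A.3.2 gives $\mathbb Ef(y)^2\le1/m+C(\log\ell)/\ell$, so $\mathbb Eq^*\le Cm^{-1/9}$. For large $m$, the generated word lies in $\mathcal W$ with probability at most

$$Cm^{-1/9}\log^4m\le m^{-1/10}. \tag{D.2}$$

### D.3 Proof of Theorem 3

Compare the true law of $X^0|_I$ with its law under $q$, both conditioned on the panel and the preceding loci. By (D.1), (D.2) and the data processing inequality, their expected relative entropy is at least $\frac c{10}\log m-\log2$.

The chromosome contains at least $n/(2m)-2$ disjoint such windows $I$. By the chain rule, the relative entropy per locus is asymptotically at least $c(\log m)/m$. Cross entropy is the sum of entropy and relative entropy, and $\Delta_m\le C(\log m)/m$ by Theorem 1. The result follows. □
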